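\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{^{\intercal}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{Avg}

\title{\textbf{Under-Approximating Reachable Sets of Linear Systems with
Finite-Dimensional Input Spaces:\\ Optimal Orders for Polytopic Input Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachable sets of linear time-varying systems can be under-approximated by
admitting only step inputs. This note studies how much is gained by admitting
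instead the inputs from an arbitrary $N$-dimensional linear space, which may be
tailored to the system. Suppose that the state dimension is $n=d+1\geq2$, the
input set is a fixed polytope other than a point, and the input-to-state kernel
has H\"older smoothness $\alpha$. We prove that the optimal worst-case order of
convergence in Hausdorff distance is $2/d$ for $\alpha\leq1/d$, $\alpha+1/d$ for
$1/d\leq\alpha\leq1$, $\alpha+(2-\alpha)/d$ for $1\leq\alpha\leq2$, and $2$ for
$\alpha\geq2$. Step inputs have worst-case order $\min\{\alpha,2\}$, even on the
best grid. For an integrable state matrix and an input matrix of bounded
variation, the optimal order with such an input set is $n/(n-1)$. For general
convex compact input sets, the worst-case gain in order over the better of step
inputs and inscribed polytopes tends to zero as the number of inputs grows.
Finally, for each time-invariant system with a polytopic input set, either
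constant inputs are exact or no sequence of input spaces converges faster than
second order.
\end{abstract}

\section{Introduction}
An under-approximation of a reachable set certifies that certain states can be
attained, which is needed in falsification and in control synthesis. A simple
way to produce one is to restrict the input signals. Serry \cite{Serry} restricts
them to step functions on a uniform grid. He proves that the resulting sets
converge to the reachable sets and tubes of a linear time-varying system whose
state matrix is integrable, whose input matrix is in $L^p$ with $p>1$, and whose
initial and input sets are convex and compact. His theorems give no rate.

Step functions are only one choice. Splines, polynomials, wavelets and reduced
bases also form finite-dimensional linear spaces, and the admissible members of
any such space generate an under-approximation. The polytopic method of Varaiya
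\cite{Varaiya} fits the same pattern, with a space spanned by finitely many
extremal inputs. We ask how far the method of \cite{Serry} can be improved by
choosing the best space of a given dimension $N$.

Two upper bounds are available. For smooth data, step inputs converge with second
order, by the work of Veliov \cite{Veliov} (see also \cite{DV}, and \cite{SL} for
a first-order method with inexact matrix exponentials). For arbitrary integrable
data, $N$ suitably chosen inputs give order $2/(n-1)$ in $\RR^n$, by the theorem
of Bronshtein and Ivanov \cite{BI}. The usual lower bounds count the vertices of
a polytope or the generators of a zonotope \cite{BLM}. They do not answer our
question, since the set generated by an $N$-dimensional input space need not be a
polytope at all. Widths of sets of inputs appear in \cite{ZFB}, where the aim is
to approximate the states by a subspace. We are not aware of earlier sharp bounds
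for arbitrary input spaces.

This note makes three contributions. First, for polytopic input sets, we find the
optimal worst-case order for every H\"older smoothness $\alpha$ of the kernel and
every $n\geq2$, with bounds that match up to constants. For $n\geq3$ and
$1/(n-1)<\alpha<2$, it exceeds both the order of step inputs and $2/(n-1)$. For
example, with three states and a kernel of bounded variation, both of these
orders are $1$ and the optimal order is $3/2$. Second, for the general convex
input sets allowed in \cite{Serry}, we construct systems for which this gain
tends to zero as the number of inputs grows. Third, we prove that the method of
\cite{Serry} has optimal order, among all input spaces, for the reachable set of
every individual time-invariant system with a polytopic input set.

Section 2 collects notation and the published results that we use, and Section 3
states the problem. Section 4 describes the new input spaces, states and proves
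the results, and comments on implementation. Section 5 gives two examples.

\section{Preliminaries}
We write $[1;k]=\{1,\dots,k\}$. The symbol $\norm{\cdot}$ stands for the Euclidean
norm or the induced matrix norm. For a bounded set $K$, we put
$\norm{K}=\sup_{x\in K}\norm{x}$ and $\sigma_K(p)=\sup_{x\in K}\ip{p}{x}$. The
Hausdorff distance is $d_H$, the Lebesgue measure of $I\subseteq\RR$ is $|I|$, and
$\avg_If=|I|^{-1}\int_If$. For $\alpha=j+\beta$, with an integer $j\geq0$ and
$\beta\in(0,1]$, let
\[
\norm{f}_\alpha=\max_{0\leq i\leq j}\sup_t\norm{f^{(i)}(t)}
+\sup_{s\neq t}\frac{\norm{f^{(j)}(t)-f^{(j)}(s)}}{|t-s|^\beta}.
\]
Thus $\norm{\cdot}_1$ is the Lipschitz norm. We also set
$\norm{f}_0=\int\norm{f(t)}dt$, and we let $\norm{f}_{BV}$ be the sum of the
supremum norm and the total variation. The letters $c$ and $C$ denote positive
constants that may change from line to line. They never depend on the
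discretization parameters $N$, $k$, $M$ or on the input space.

We use four published results.
\begin{description}
\item[(F1) Inscribed polytopes \cite{BI}.] A non-empty convex compact set
$K\subseteq\RR^n$, $n\geq2$, contains $N$ points whose convex hull is within
Hausdorff distance $C_n\norm{K}N^{-2/(n-1)}$ of $K$.
\item[(F2) Cuttings \cite{CF}, in weighted form \cite{Mat92}.] Let finitely many
hyperplanes in $\RR^d$ carry non-negative weights with sum $w$, and let $s\geq1$.
There are at most $C_ds^d$ disjoint open convex cells, with dense union in
$\RR^d$, such that the hyperplanes meeting any one cell have total weight at most
$w/s$.
\item[(F3) Hilbert ordering \cite{GL}.] If $k$ is a power of $2$, the points of
$[1;k]^D$ can be listed as $z_1,z_2,\dots$ so that
$\norm{z_i-z_j}\leq C_D|i-j|^{1/D}$.
\item[(F4) Sign patterns \cite{Warren}.] A list of $p$ real polynomials of degree
at most $2$ in $\nu\leq p$ variables takes at most $(8\e p/\nu)^\nu$ sign patterns
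in $\{-1,1\}^p$.
\end{description}

\section{Problem Formulation}
\subsection{System Description}
With time rescaled to $[0,1]$, the system is
\[
\dot x=A(t)x+B(t)u(t),\qquad x(0)\in X_0\subseteq\RR^n,\qquad
u(t)\in U\subseteq\RR^m .
\]
Let $\phi$ be its transition matrix. We call $\psi(t)=\phi(1,t)B(t)$ the
\emph{kernel}, so that $x(1)=\phi(1,0)x(0)+\int_0^1\psi(t)u(t)dt$. Let $\U$ be the
set of measurable inputs with values in $U$ almost everywhere, and let $\R(t)$ be
the set of states reached at time $t$ from $X_0$ with inputs in $\U$.

\subsection{Assumptions}
\begin{enumerate}
\item[(i)] $n\geq2$. We write $d=n-1$.
\item[(ii)] $A$ and $B$ are integrable.
\item[(iii)] Both $X_0$ and $U$ are compact convex sets with at least one point.
\end{enumerate}
Further regularity is measured through $\psi$. If $A$ is bounded and
$0<\alpha\leq1$, then $\norm{B}_\alpha<\infty$ implies $\norm{\psi}_\alpha<\infty$.
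The same holds for $\alpha>1$ if $\norm{A}_{\alpha-1}<\infty$. If $B$ has bounded
variation, then so does $\psi$, because $\phi(1,\cdot)$ is absolutely continuous.
This last case includes switched systems with finitely many switches.

\subsection{Problem Statement}
An \emph{input space} is a finite-dimensional linear subspace $V$ of
$L^1([0,1];\RR^m)$. Let $\R_V(t)\subseteq\R(t)$ consist of the states reached with
inputs in $V\cap\U$. Define
\[
e(V)=d_H(\R_V(1),\R(1)),\qquad E_N=\inf_{\dim V\leq N}e(V),
\]
where $e(V)=\infty$ if $V\cap\U$ is empty. The method of \cite{Serry} computes
$\R_{S_N}$ at the grid points, where $S_N$ is the $mN$-dimensional space of step
functions on $N$ equal intervals. The problem is to find the rate at which $E_N$
tends to zero. The space in the infimum may depend on all the system data.

\section{Under-Approximations}
\subsection{Proposed Method}\label{sec:method}
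We enlarge a space of step functions by correction signals. Each signal corrects
the step input, at most times, for a whole cell of directions at once.

Let $U$ be a polytope with $q$ vertices, listed in a fixed order. For
$p\in\RR^m$, let $v(p)$ be the first vertex that maximizes $\ip{p}{\cdot}$. It is
determined by the signs of the numbers $\ip{p}{v-w}$, where $v$ and $w$ range over
the vertices.

Fix $k\geq1$ and divide $[0,1]$ into $k$ equal \emph{coarse} intervals. In the
case $\norm{\psi}_{BV}\leq1$, use instead the non-empty preimages of
$[0,1/k],(1/k,2/k],\dots,((k-1)/k,1]$ under the map that sends $t$ to the
variation of $\psi$ on $[0,t]$. These are intervals, possibly degenerate, on which
$\psi$ oscillates by at most $1/k$. Let $\psi_0$ be obtained by freezing $\psi$ at
one point of each coarse interval, and let $\psi_1$ be any step function with
$\norm{\psi-\psi_1}_0\leq k^{-2}$. For $l\in\RR^n$, put
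\[
u^i_l(t)=v(\psi_i(t)\T l),\qquad i=0,1 .
\]

Let $F$ be one of the $2n$ affine spaces $\{l:l_j=\pm1\}$, each a copy of $\RR^d$.
Partition $[0,1]$ into finitely many intervals $I$ on which both $\psi_0$ and
$\psi_1$ are constant. For each $I$, consider the affine functions
$l\mapsto\ip{l}{\psi_i|_I(v-w)}$ on $F$. The zero sets of the non-constant ones
are at most $q^2$ hyperplanes. Give each of them the weight $|I|$, adding weights
when hyperplanes coincide. The total weight is at most $q^2$.

Apply (F2) with $s=k^{1/d}$ to obtain at most $Ck$ cells. For a cell $\Delta$, let
$T_\Delta$ be the union of those $I$ that have a hyperplane meeting $\Delta$. Then
\begin{equation}\label{eq:T}
|T_\Delta|\leq q^2k^{-1/d}.
\end{equation}
For $t\notin T_\Delta$, neither $u^0_l(t)$ nor $u^1_l(t)$ depends on $l\in\Delta$.
Hence
\[
g_\Delta(t)=\begin{cases}u^1_l(t)-u^0_l(t),&t\notin T_\Delta,\\
0,&t\in T_\Delta,\end{cases}
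\]
is the same function for all $l\in\Delta$. Let $V_k$ be spanned by the step
functions on the coarse intervals and by the $g_\Delta$, for all $F$ and $\Delta$.
Then $\dim V_k\leq Ck$. For $l\in\Delta$,
\begin{equation}\label{eq:input}
u^0_l+g_\Delta\ \text{ equals $u^0_l$ on $T_\Delta$ and $u^1_l$ elsewhere.}
\end{equation}
This input takes its values at vertices of $U$, so it lies in $V_k\cap\U$.
Geometric partitioning was applied earlier to the approximation of zonoids by
Matou\v{s}ek \cite{Mat96}.

\subsection{Main Results}
For an integer $D\geq1$, define
\[
\rho_D(\alpha)=\begin{cases}
2/D,&0\leq\alpha\leq1/D,\\
\alpha+1/D,&1/D\leq\alpha\leq1,\\
\alpha+(2-\alpha)/D,&1\leq\alpha\leq2,\\
2,&\alpha\geq2.
\end{cases}
\]
Note that $2/D\leq\rho_D\leq2$, and in particular $\rho_1\equiv2$.

\begin{theorem}[Optimal Order for Polytopic Input Sets]\label{th:poly}
Let $U$ be a polytope with more than one point, let $\alpha\geq0$, and put
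$\rho=\rho_{n-1}(\alpha)$. The following hold with constants that depend only on
$n$, $m$, $\alpha$ and $U$.
\begin{enumerate}
\item[(a)] Every system satisfies $E_N\leq C\norm{\psi}_\alpha N^{-\rho}$ and
$E_N\leq C\norm{\psi}_{BV}N^{-n/(n-1)}$ for all $N\geq1$.
\item[(b)] For every $N$, there is a system with $A=0$, continuous $B$ and
$\norm{\psi}_\alpha\leq1$ such that $E_N\geq cN^{-\rho}$.
\item[(c)] There is a single system of this kind such that
$E_N\geq cN^{-\rho}(\ln(N+2))^{-C}$ for all $N$.
\end{enumerate}
Parts (b) and (c) hold for every convex compact $U$ with more than one point.
\end{theorem}

\begin{theorem}[General Convex Input Sets]\label{th:convex}
Let $0\leq\alpha\leq2$ and $\mu=\max\{\alpha,2/(n-1)\}$. The following hold with
constants that depend only on $n$, $m$ and $\alpha$.
\begin{enumerate}
\item[(a)] Every system satisfies $E_N\leq C\norm{U}\norm{\psi}_\alpha N^{-\mu}$.
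\item[(b)] Let $m>n$ and $\kappa=\max\{\rho_{m-n}(\alpha),2/(n-1)\}$. There is a
single system with $A=0$, continuous $B$, $\norm{\psi}_\alpha\leq1$ and
$\norm{U}\leq1$ such that $E_N\geq cN^{-\kappa}(\ln(N+2))^{-C}$ for all $N$.
\end{enumerate}
\end{theorem}

Since $\kappa\leq\mu+2/(m-n)$, the number $\mu$ is the largest order that is valid
for all $m$. For $n\geq3$ and Lipschitz kernels, $\mu=1$, which step inputs
already attain. Moreover, $\kappa<\rho_{n-1}(\alpha)$ when $n\geq3$, $m\geq2n$ and
$1/(n-1)<\alpha<2$. So Theorem \ref{th:poly}(a) fails for general convex $U$, even
with a constant that depends on $U$. We do not determine the optimal order for
general $U$ at a fixed $m$.

\begin{theorem}[Second-Order Barrier for Individual Systems]\label{th:lti}
Let $U$ be a polytope.
\begin{enumerate}
\item[(a)] Suppose that $A$ and $B$ have constant values $A_0$ and $B_0$ on an
interval of positive length, and that some edge of $B_0U$ is not parallel to an
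eigenvector of $A_0$. Then $E_N\geq cN^{-2}$ for all $N$, where $c>0$ depends on
the system.
\item[(b)] If $A\equiv A_0$, $B\equiv B_0$ and every edge of $B_0U$ is parallel to
an eigenvector of $A_0$, then $e(S_1)=0$.
\end{enumerate}
\end{theorem}

The next proposition gives the baseline for these theorems. Its second-order
upper bound goes back to \cite{Veliov,DV}.

\begin{proposition}[Step Inputs]\label{pr:step}
Let $\alpha\geq0$ and $a=\min\{\alpha,2\}$.
\begin{enumerate}
\item[(a)] $e(S_N)\leq C\norm{U}\norm{\psi}_\alpha N^{-a}$ and
$e(S_N)\leq2\norm{U}\norm{\psi}_{BV}N^{-1}$.
\item[(b)] Fix $U$ with more than one point. For each input space $V$ with
$\dim V\leq N$, some system with $\norm{\psi}_\alpha\leq1$ has $e(V)\geq cN^{-a}$.
For each $N$, some such system has $e(V)\geq cN^{-a}$ for all spaces $V$ of step
functions on a grid of $N$ intervals, uniform or not.
\end{enumerate}
\end{proposition}

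Thus the uniform grid has optimal worst-case order among spaces chosen before the
kernel is known, and adapting the grid alone does not raise that order.

\begin{proposition}[Intermediate Times and Tubes]\label{pr:tube}
Let $K=\exp\int_0^1\norm{A(t)}dt$. Then $d_H(\R_V(t),\R(t))\leq Ke(V)$ for all
$t\in[0,1]$. Consequently, the tubes $\bigcup_{t\in[0,1]}\R_V(t)$ and
$\bigcup_{t\in[0,1]}\R(t)$ are within Hausdorff distance $Ke(V)$. If $A=0$ and
$U=-U$, their distance is at least $e(V)/2$.
\end{proposition}

In particular, the orders in Theorem \ref{th:poly} are also optimal for these
tubes when $U=-U$.

The proofs rest on five lemmas. Define the \emph{loss}
\[
r(p,u)=\sigma_U(p)-\ip{p}{u},\qquad p\in\RR^m,\ u\in U .
\]
It is non-negative, and it is convex and $2\norm{U}$-Lipschitz in $p$. From now
on, we consider only spaces $V$ that meet $\U$.

\begin{lemma}\label{lem:gap}
The function $\Gamma_V(l)=\min_{u\in V\cap\U}\int_0^1r(\psi(t)\T l,u(t))dt$ is
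continuous and positively homogeneous, and $e(V)=\max_{\norm{l}=1}\Gamma_V(l)$.
\end{lemma}
\begin{proof}
The set $V\cap\U$ is convex and compact, so the minimum exists and $\R_V(1)$ is
convex. Choosing a maximizer of $\ip{\psi(t)\T l}{\cdot}$ measurably in $t$ gives
$\sigma_{\R(1)}(l)=\sigma_{\phi(1,0)X_0}(l)+\int_0^1\sigma_U(\psi(t)\T l)dt$.
Hence $\Gamma_V=\sigma_{\R(1)}-\sigma_{\R_V(1)}$. The Hausdorff distance of two
bounded convex sets is the uniform distance of their support functions on the
unit sphere.
\end{proof}

So $e(V)$ depends on the system only through $\psi$ and $U$. The next lemma limits
how much of the loss of a step input can lie in a small set of times.

\begin{lemma}\label{lem:small}
In the setting of Section \ref{sec:method}, suppose that $0<\alpha\leq2$ and
$\norm{\psi}_\alpha\leq1$, or that $\alpha=1$ and $\norm{\psi}_{BV}\leq1$. For
$\norm{l}\leq\sqrt n$ and every measurable $T\subseteq[0,1]$,
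\[
\int_Tr(\psi(t)\T l,u^0_l(t))dt\leq Ck^{-\alpha}|T|^{\min\{1,2-\alpha\}}.
\]
\end{lemma}
\begin{proof}
If $\alpha\leq1$, the integrand is at most
$C\norm{\psi(t)-\psi_0(t)}\leq Ck^{-\alpha}$.

Let $\alpha=1+\beta$ with $0<\beta\leq1$. For vertices $v,w$, put
$h_{vw}(t)=\ip{l}{\psi(t)(v-w)}$, so that $\norm{h_{vw}}_\alpha\leq C$. Let
$Z_{vw}$ be the union of the closed coarse intervals that contain a zero of
$h_{vw}$. The integrand at $t$ equals $h_{vw}(t)\geq0$, where $v=v(\psi(t)\T l)$
and $w=u^0_l(t)$. The same function $h_{vw}$ is non-positive at the point where
$\psi$ was frozen, so $t\in Z_{vw}$. It therefore suffices to bound
$\int_{T\cap Z}|h|$ for one pair $h=h_{vw}$, $Z=Z_{vw}$.

List the coarse intervals that form $Z$ from left to right as $I_1,\dots,I_p$, and
put $b_j=\max_{I_j}|h'|$. Then $|h|\leq b_j/k$ on $I_j$. For $j\leq p-2$, the
intervals $I_j$ and $I_{j+2}$ are disjoint and each contains a zero of $h$. By
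Rolle's theorem, $h'$ has a zero in their convex hull $H_j$, so
$b_j\leq C|H_j|^\beta$. We have $\sum_j|H_j|\leq3$, and the last two $b_j$ are at
most $C$. Thus $\sum_jb_j^{1/\beta}\leq C$, and H\"older's inequality gives
\[
\int_{T\cap Z}|h|\leq|T|^{1-\beta}
\Big(\sum_j\frac1k\Big(\frac{b_j}{k}\Big)^{1/\beta}\Big)^{\beta}
\leq C|T|^{2-\alpha}k^{-\alpha}.\qedhere
\]
\end{proof}

The remaining lemmas serve the lower bounds. The first is a discrete width
estimate for half-spaces; see \cite{SX} for widths in the continuous setting. Its
proof combines Alexander's use of random hyperplanes \cite{Alexander} with the
lattice case of Ball's bound for distance matrices \cite{Ball}.

\begin{lemma}\label{lem:half}
For $D\geq1$ and $H\geq1$, there is $c_*\in(0,1]$ with the following property. Let
$G=[1;k]^D$, and let $W\subseteq\RR^G$ be a subspace that contains the constants
and has dimension at most $k^D/2$. Then there is a function
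$h(z)=\ip{\theta}{z}-b$, with $\norm{\theta}=1$ and $|b|\leq k\sqrt D$, such that
\[
\sum_{z\in G:\ |h(z)|\geq c_*}|w(z)-\sgn h(z)|\geq c_*k^{D-1}
\qquad\text{for all $w\in W$ with }\max_z|w(z)|\leq H .
\]
\end{lemma}
\begin{proof}
Choose $\theta$ uniformly on the unit sphere and, independently, $b$ uniformly in
$[-k\sqrt D,k\sqrt D]$. Let $s=(\sgn h(z))_{z\in G}$. Given $\theta$, the signs at
$z$ and $z'$ differ with probability $|\ip{\theta}{z-z'}|/(2k\sqrt D)$. Hence
$\mathbb{E}\,s_zs_{z'}=1-c_1\norm{z-z'}/k$. By rotation and scaling,
\[
\norm{x}=c_2\int_{\RR^D}\frac{1-\cos\ip{\omega}{x}}{\norm{\omega}^{D+1}}d\omega .
\]
Here $c_1,c_2>0$ depend only on $D$. If $a\perp W$, then $\sum_za_z=0$, and so
\[
\mathbb{E}\ip{a}{s}^2=-\frac{c_1}{k}\sum_{z,z'}a_za_{z'}\norm{z-z'}
=\frac{c_1c_2}{k}\int_{\RR^D}
\frac{|\sum_za_z\e^{\mathrm{i}\ip{\omega}{z}}|^2}{\norm{\omega}^{D+1}}d\omega
\geq\frac ck\norm{a}^2 .
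\]
The last step restricts the integral to $[-\pi,\pi]^D$ and uses Parseval's
identity. Summing over an orthonormal basis of $W^\perp$ gives
$\mathbb{E}\dist(s,W)^2\geq c_3k^{D-1}$, where $c_3>0$ depends only on $D$.

Put $c_*=\min\{1,c_3/(2(H+1)^2)\}$, and let $Y$ count the points $z\in G$ with
$|h(z)|<c_*$. Then $\mathbb{E}Y\leq c_*k^{D-1}$. Some $h$ therefore satisfies
\[
\dist(s,W)^2-(H+1)^2Y\geq c_3k^{D-1}/2 .
\]
Since $|w(z)-s_z|\leq H+1$, the sum in the statement is at least
$c_3k^{D-1}/(2(H+1))\geq c_*k^{D-1}$.
\end{proof}

Fix a smooth function $\chi\colon\RR\to[0,1]$, compactly supported in $(0,1)$ and
equal to $1$ on $[1/3,2/3]$.

\begin{lemma}\label{lem:curve}
Let $\alpha\geq0$ and $D\geq1$, where $\alpha\leq2$ or $D=1$. For every power $k$
of $2$, there is a continuous curve $\gamma\colon\RR\to\RR^D$, vanishing outside
$(0,1)$, with
\[
\sup_t\norm{\gamma(t)}\leq Ck,\qquad
\norm{\gamma}_\alpha\leq Ck^{D\rho_D(\alpha)-1}.
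\]
Moreover, for each $\eta\in(0,1]$, there are disjoint intervals
$I_z\subseteq[0,1]$, $z\in[1;k]^D$, of length $c\eta k^{-D}$, such that
$\norm{\gamma(t)-z}\leq\eta$ on $I_z$.
\end{lemma}
\begin{proof}
Put $M=k^D$. In both constructions below, $\gamma$ is $CM$-Lipschitz and passes
through each $z$ at a time $t_z$. These times are at least $1/(4M)$ from each other
and from $1$. So we may take $I_z=[t_z,t_z+c\eta/M]$.

Let $\alpha\leq1$. With the ordering in (F3), let $\gamma$ interpolate linearly
the values $\gamma(0)=\gamma(1)=0$ and $\gamma(1/4+i/(2M))=z_i$, $i\in[1;M]$. Then
\[
\norm{\gamma(t)-\gamma(s)}\leq C\min\{x,x^{1/D}\},\qquad
x=M|t-s|,\quad s,t\in[0,1].
\]
On the middle part this follows from (F3), and the two end segments have slope at
most $Ck$. For $\alpha'=\max\{\alpha,1/D\}$ we have
$\min\{x,x^{1/D}\}\leq x^{\alpha'}$. Thus $\norm{\gamma}_\alpha\leq Ck^{D\alpha'}$,
and $D\alpha'=D\rho_D(\alpha)-1$.

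Let $\alpha>1$. Divide $[0,1]$ into $Q=k^{D-1}$ equal slots, one for each
$z'\in[1;k]^{D-1}$. In the slot of $z'$, with local time $s\in[0,1]$, set
$\gamma=\chi(s)\,((3s-1)k,\,z')$. This curve passes through $(j,z')$ at
$s=(1+j/k)/3$, for $j\in[1;k]$. Its $i$th derivative is bounded by $C_ikQ^i$.
Interpolating between consecutive derivatives gives
$\norm{\gamma}_\alpha\leq CkQ^\alpha=Ck^{1+(D-1)\alpha}$. This exponent equals
$D\rho_D(\alpha)-1$ when $\alpha\leq2$ or $D=1$.
\end{proof}

The last lemma is a standard counting argument, in the manner of \cite{AFR}.

\begin{lemma}\label{lem:rigid}
There is $c_0>0$ such that, for every $M$, some $S\in\{-1,1\}^{M\times M}$
satisfies $\sum_{i,j}|S_{ij}-L_{ij}|\geq M^2/4$ for all real matrices $L$ of rank
at most $c_0M$.
\end{lemma}
\begin{proof}
We may assume that $R=\lfloor c_0M\rfloor\geq1$. The entries of a matrix of rank at
most $R$ are quadratic polynomials in the $2MR$ entries of two factors. By (F4),
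those matrices that have no zero entry take at most
$(4\e M/R)^{2MR}\leq(4\e/c_0)^{2c_0M^2}$ sign patterns. For small $c_0$, this is
less than $\e^{M^2/8}$. By Hoeffding's inequality, a uniformly random $S$ differs
from a given pattern in fewer than $M^2/4$ places with probability at most
$\e^{-M^2/8}$. So some $S$ differs from every pattern in at least $M^2/4$ places,
and each such place contributes at least $1$ to the sum. Matrices with zero
entries are covered by perturbing the factors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
(a) By scaling, assume that the relevant norm of $\psi$ is $1$. Apply (F1) to the
convex compact set $\{\int_0^1\psi u\,dt:u\in\U\}$, and let $V$ be spanned by $N$
inputs that generate the $N$ points. Since $\R_V(1)$ is convex,
\begin{equation}\label{eq:BI}
E_N\leq C\norm{U}\norm{\psi}_0N^{-2/d}.
\end{equation}
This settles the case $\alpha\leq1/d$, and it covers bounded $N$ in all cases. The
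case $\alpha>2$ follows from the case $\alpha=2$.

In the remaining cases, including bounded variation with $\alpha=1$, use the space
$V_k$. Let $l$ lie on the boundary of $[-1,1]^n$ and in a cell $\Delta$, and take
the input \eqref{eq:input}. Its loss outside $T_\Delta$ is at most
$C\norm{\psi-\psi_1}_0\leq Ck^{-2}$. Its loss on $T_\Delta$ is bounded by Lemma
\ref{lem:small} and \eqref{eq:T}. Hence
\[
\Gamma_{V_k}(l)\leq Ck^{-2}+Ck^{-\alpha-\min\{1,2-\alpha\}/d}\leq Ck^{-\rho}.
\]
Such $l$ are dense in the boundary of the cube, so Lemma \ref{lem:gap} gives
$e(V_k)\leq Ck^{-\rho}$. As $\dim V_k\leq Ck$, part (a) follows.

(b), (c) Let $D=d$ if $\alpha\leq2$ and $D=1$ otherwise, so that
$\rho_D(\alpha)=\rho$. A \emph{block} consists of an interval
$J=[t_0,t_0+\lambda]\subseteq[0,1]$ and a power $k$ of $2$. With $\gamma$ from
Lemma \ref{lem:curve}, it carries the function
\begin{equation}\label{eq:block}
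\varepsilon\,\gamma\Big(\frac{t-t_0}{\lambda}\Big),\qquad
\varepsilon=\lambda^{\alpha+1}k^{1-D\rho_D(\alpha)}\leq\frac{\lambda}{k}.
\end{equation}
Both the supremum and the norm $\norm{\cdot}_\alpha$ of this function are at most
$C\lambda$. For (b), use one block with $J=[0,1]$. For (c), use disjoint blocks
with $k=2^j$ and $\lambda=1/(4j^2)$, $j\geq1$. In either case, let $y$ be the sum of
the functions \eqref{eq:block}. It is continuous, with $\sup\norm{y}\leq C$ and
$\norm{y}_\alpha\leq C$.

Choose $g\in\RR^m$ such that $g\T U=[a-1,a+1]$ for some $a\in\RR$. Let $A=0$ and
\begin{equation}\label{eq:kernel}
B(t)=\psi(t)=\begin{pmatrix}1\\y(t)\\0\end{pmatrix}g\T ,
\end{equation}
where the zero block has $d-D$ rows. Dividing $\psi$ by a constant at the end
ensures $\norm{\psi}_\alpha\leq1$. For $u\in\U$, the function $f=g\T u-a$ takes
values in $[-1,1]$, and
\begin{equation}\label{eq:scalar}
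r(sg,u(t))=|s|\,|f(t)-\sgn s|,\qquad s\in\RR .
\end{equation}

Let $\dim V\leq N$, and consider a block with $M=k^D\geq2N+2$. Take $c_*$ from
Lemma \ref{lem:half} with $H=1$. Lemma \ref{lem:curve} provides disjoint intervals
$I_z\subseteq J$ of length $c\lambda/M$ on which
$\norm{y/\varepsilon-z}\leq c_*/2$. Let $W$ be spanned by the constants and the
vectors $(\avg_{I_z}g\T u)_z$, $u\in V$. Then $\dim W\leq N+1\leq M/2$. Let
$h=\ip{\theta}{\cdot}-b$ be given by Lemma \ref{lem:half}, and put
$l=(-\varepsilon b,\theta,0)$. We have $\norm{l}\leq C$ and
$\psi\T l=\varepsilon h(y/\varepsilon)g$.

If $|h(z)|\geq c_*$, then on $I_z$ the function $h(y/\varepsilon)$ has the sign of
$h(z)$ and modulus at least $c_*/2$. By \eqref{eq:scalar} and Lemma \ref{lem:half},
every $u\in V\cap\U$ has total loss at least
\[
\frac{\varepsilon c_*}{2}\cdot\frac{c\lambda}{M}
\sum_{|h(z)|\geq c_*}\big|\avg_{I_z}f-\sgn h(z)\big|
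\geq c\,\frac{\lambda\varepsilon}{k}=c\lambda^{\alpha+2}M^{-\rho}.
\]
Lemma \ref{lem:gap} now gives $E_N\geq c\lambda^{\alpha+2}M^{-\rho}$. Take the least
$k=2^j$ with $k^D\geq2N+2$, so that $M\leq CN$. In (b), $\lambda=1$. In (c),
$\lambda\geq c(\ln(N+2))^{-2}$. We have not used that $U$ is a polytope.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
Part (a) follows from \eqref{eq:BI}, which holds for all convex compact $U$, and
from Proposition \ref{pr:step}(a), proved independently below.

For (b), put $D=m-n$. Let $y\colon[0,1]\to\RR^D$ be the sum of the functions
\eqref{eq:block} over disjoint blocks with $k=2^j$ and $\lambda=1/(4j^2)$. Let
$A=0$, and define $B=\psi$ by
\[
\psi(t)\T l=(l,\ l_1y(t))\in\RR^n\times\RR^D .
\]
Then $\norm{\psi}_\alpha\leq C$. We encode a matrix from Lemma \ref{lem:rigid} in
the support function of $U$, once for each block.

\emph{The input set.} For a block $(J,k)$, put $M=k^D$. Take $S$ from Lemma
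\ref{lem:rigid}, with rows indexed by $i\in[1;M]$ and columns by $z\in[1;k]^D$.
Choose points $\xi_1,\dots,\xi_M\in\RR^d$ within distance $\lambda/4$ of
$(t_0+\lambda/2,0,\dots,0)$, with mutual distances at least $c_1\lambda M^{-1/d}$.
Here $c_1>0$ depends only on $d$. Set
\[
\delta_0=\varepsilon/k=\lambda^{\alpha+1}M^{-\rho_D(\alpha)},\qquad
\delta=\tfrac14\lambda^{\alpha+1}M^{-\kappa},\qquad \omega=c_2\lambda^2,
\]
\[
v_{iz}=\big(-\norm{\xi_i}^2,\ 2\xi_i,\ 0\big)
+\omega\big(\delta S_{iz}-\delta_0\norm{z}^2,\ 0,\ 2z/k\big)
\in\RR\times\RR^d\times\RR^D .
\]
For $l=(1,\xi)$, we have
\begin{equation}\label{eq:value}
\ip{\psi(t)\T l}{v_{iz}}=\norm{\xi}^2-\norm{\xi-\xi_i}^2
+\omega\big[\delta S_{iz}-\delta_0\norm{z}^2+2\ip{z}{y(t)}/k\big].
\end{equation}
Since $\delta_0\leq k^{-2}$, the bracket is bounded uniformly over all blocks and
times. Fix $c_2\in(0,c_1^2]$ so small that the last term in \eqref{eq:value} has
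modulus at most $\lambda^2/16$. Let $U$ be the closed convex hull of the points
$v_{iz}$ of all blocks. Then $\norm{U}\leq C$. Rescaling $U$ and $\psi$ at the end
gives the required normalization.

\emph{The maximizers.} Fix a block. Let $I_z\subseteq J$ be disjoint intervals of
length $c\lambda/M$ on which $\zeta=y/\varepsilon$ satisfies
$\norm{\zeta-z}\leq1/4$. Put $l^i=(1,\xi_i)$. We claim that $v_{iz}$ maximizes
$\ip{\psi(t)\T l^i}{\cdot}$ over $U$ for $t\in I_z$.

A point $\xi'$ of another block, of length $\lambda'$, satisfies
$\norm{\xi_i-\xi'}^2\geq(\lambda+\lambda')^2/16$. This exceeds
$(\lambda^2+\lambda'^2)/16$, so \eqref{eq:value} shows that the points $v$ of that
block give smaller values than $v_{iz}$. Within the fixed block, the bracket for
$v_{i'z'}$ equals
\[
\delta S_{i'z'}+\delta_0\big(\norm{\zeta}^2-\norm{\zeta-z'}^2\big).
\]
Choosing $z'\neq z$ lowers the value by at least
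$\omega\delta_0(9/16-1/16)\geq2\omega\delta$. Choosing $i'\neq i$ lowers it by at
least $c_1^2\lambda^2M^{-2/d}\geq2\omega\delta$. The change in the entry of $S$
raises it by at most $2\omega\delta$. This proves the claim.

\emph{The rank argument.} Let $\dim V\leq N$, and take the first block with
$nN+2\leq c_0M$. Let $u_i\in V\cap\U$ attain $\Gamma_V(l^i)$. By the claim,
\[
\avg_{I_z}r(\psi\T l^i,u_i)
=\omega\delta S_{iz}+\norm{\xi_i}^2+b_z-\avg_{I_z}\ip{l^i}{\psi u_i},
\]
where $b_z$ does not depend on $i$. The functions $\ip{l}{\psi u}$, with
$l\in\RR^n$ and $u\in V$, span a space of dimension at most $nN$. So the right side
equals $\omega\delta(S_{iz}-L_{iz})$ for a matrix $L$ of rank at most $nN+2$. The
left side is non-negative. Lemma \ref{lem:rigid} therefore gives
\[
\frac1M\sum_i\Gamma_V(l^i)\geq\frac{c\lambda}{M^2}\,\omega\delta
\sum_{i,z}|S_{iz}-L_{iz}|\geq c\lambda^{\alpha+4}M^{-\kappa}.
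\]
Since $\norm{l^i}\leq C$, $M\leq CN$ and $\lambda\geq c(\ln(N+2))^{-2}$, Lemma
\ref{lem:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lti}]
(a) Let $P=B_0U$, let $[v,w]$ be the edge, and put $a=w-v$. The vectors $p$ whose
set of maximizers over $P$ is exactly $[v,w]$ form a non-empty relatively open
subset of $a^\perp$. As $A_0a$ is not a multiple of $a$, one of them has
$\ip{p}{A_0a}\neq0$. Exchanging $v$ and $w$ if necessary, assume that
$\ip{p}{A_0a}<0$. Put $p(s)=\exp(-sA_0\T)p$. Then
$\ip{p(s)}{a}=-s\ip{p}{A_0a}+O(s^2)$.

Choose $\lambda>0$ small. For $0<|s|\leq3\lambda$, the maximizer $x^*(s)$ of
$\ip{p(s)}{\cdot}$ over $P$ is $w$ if $s>0$ and $v$ if $s<0$, and every other
vertex falls short by at least $c|s|$. Writing $x\in P$ as a convex combination of
vertices, we obtain
\begin{equation}\label{eq:edge}
\sigma_P(p(s))-\ip{p(s)}{x}\geq c|s|\,\norm{x-x^*(s)}\geq c|s|\,|f(x)-\sgn s|,
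\end{equation}
where $f(x)=\ip{2x-v-w}{a}/\norm{a}^2$. We may also assume that $A=A_0$ and $B=B_0$
on an interval $[t_0-\lambda,t_0+2\lambda]$.

Let $\dim V\leq N$ and $k=2N+2$. Take $c_*$ from Lemma \ref{lem:half} with $D=1$
and $H=\max_P|f|$. Put $I_z=t_0+(\lambda/k)[z,z+c_*/2]$ for $z\in[1;k]$. Apply the
lemma to the span of the constants and the vectors $(\avg_{I_z}f(B_0u))_z$,
$u\in V$, which has dimension at most $N+1$. Its conclusion is unchanged when $h$
is replaced by $-h$, so we may take $h(z)=z-b$.

Let $\tau=t_0+\lambda b/k$ and $l=\phi(\tau,1)\T p$. Then $\norm{l}\leq C$, and
$\phi(1,t)\T l=p(t-\tau)$ on each $I_z$. If $|h(z)|\geq c_*$, then on $I_z$ the
number $t-\tau$ has the sign of $h(z)$ and modulus between $c_*\lambda/(2k)$ and
$3\lambda$. By \eqref{eq:edge} and Lemma \ref{lem:half},
$\Gamma_V(l)\geq c(c_*\lambda/(2k))^2c_*\geq cN^{-2}$.

(b) Fix $l$. For every edge direction $a$ of $P=B_0U$, the sign of
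$\ip{l}{\phi(1,t)a}$ is independent of $t$. A vertex of a polytope maximizes a
linear function exactly when no incident edge increases that function. So one
vertex of $P$ maximizes $\ip{\phi(1,t)\T l}{\cdot}$ for all $t$, and a constant
input has zero loss.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:step}]
(a) The case $\alpha=0$ is trivial, and $\alpha>2$ reduces to $\alpha=2$. Normalize
$\norm{U}$, $\norm{l}$ and the norm of $\psi$ to be at most $1$. Put
$p(t)=\psi(t)\T l$ and $p_i=p(i/N)$. Let $u_i$ maximize $\ip{p_i}{\cdot}$ over $U$,
and use the input $u_i$ on $[i/N,(i+1)/N)$. The loss there is at most
$2\norm{p(t)-p_i}$. This settles the cases of $\alpha\leq1$ and of bounded
variation.

For $1<\alpha\leq2$, replace $p$ by its piecewise linear interpolant. This changes
the loss by at most $CN^{-\alpha}$. By convexity, the loss on the $i$th interval is
then at most
\[
r(p_{i+1},u_i)=\ip{p_{i+1}}{u_{i+1}-u_i}\leq\ip{p_{i+1}-p_i}{u_{i+1}-u_i}.
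\]
Summation by parts bounds its integral over $[0,1]$ by
\begin{equation}\label{eq:parts}
\frac1N\Big(\norm{p_1-p_0}+\norm{p_N-p_{N-1}}
+\sum_{i=1}^{N-1}\norm{p_{i+1}-2p_i+p_{i-1}}\Big)\leq CN^{-\alpha}.
\end{equation}

(b) For $\alpha>2$, use Theorem \ref{th:poly}(b). Otherwise, let $M=4N$, and take
the kernel \eqref{eq:kernel} with $D=1$ and
\[
y(t)=M^{-\alpha}\sum_{i=1}^Ms_i\chi(Mt-i+1),\qquad s\in\{-1,1\}^M .
\]
Then $\norm{\psi}_\alpha\leq C$. Let $w_i$ be the mean of $f$ over the middle third
of $[(i-1)/M,i/M]$. By \eqref{eq:scalar}, the total loss in the direction
$l=(0,1,0,\dots,0)$ is at least $\frac13M^{-\alpha-1}\sum_i|w_i-s_i|$. It remains
to make this sum at least $M/4$.

For a given $V$, the vectors $w$ lie in a space $W$ of dimension at most
$N+1\leq M/2$. Random signs have $\mathbb{E}\dist(s,W)^2\geq M/2$. Since
$|w_i-s_i|\leq2$, some $s$ gives the required bound for all $u\in V\cap\U$.

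For step functions, take $s_i=(-1)^i$. On any grid of $N$ intervals, at least $N$ of
the $2N$ pairs $(2j-1,2j)$ have $w_{2j-1}=w_{2j}$. Each such pair contributes $2$
to the sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:tube}]
We have $\phi(t,s)B(s)=\phi(t,1)\psi(s)$, and the loss is non-negative. As in Lemma
\ref{lem:gap}, this gives
$\sigma_{\R(t)}(l)-\sigma_{\R_V(t)}(l)\leq\Gamma_V(\phi(t,1)\T l)$. The upper
bounds follow from $\norm{\phi(t,1)}\leq K$.

Now let $A=0$ and $U=-U$, so that $r(p,u)\leq2\sigma_U(p)$. Choose a unit vector $l$
with $\Gamma_V(l)=e(V)$. If $x\in\R_V(t)$ is generated by $u\in V\cap\U$, then
\[
\sigma_{\R(1)}(l)-\ip{l}{x}\geq\int_0^tr(\psi\T l,u)\,ds
+\int_t^1\sigma_U(\psi\T l)\,ds\geq\tfrac12e(V).
\]
So a maximizer of $\ip{l}{\cdot}$ over $\R(1)$ is at distance at least $e(V)/2$ from
every $\R_V(t)$.
\end{proof}

\subsection{Implementation}
The members of $V_k$ are step functions on a common fine grid. Hence $V_k\cap\U$ is
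a polytope of dimension $O(k)$, and $\R_{V_k}(t)$ is the sum of $\phi(t,0)X_0$ and a
linear image of that polytope. Our measure of size is the number of free
parameters. The number of inequalities can be larger, and we make no claim about
running time. Proposition \ref{pr:tube} concerns the union over all times; keeping
only finitely many times, as in \cite{Serry}, adds a separate sampling error.

The lower bounds hold however the constraint $u(t)\in U$ is enforced, and they
cover every method whose output is a subset of some $\R_V(1)$ with $\dim V\leq N$.
They do not cover all representations of sets. For example, if $U$ is a zonotope
and $X_0$ is a point, then zonotopes with $N$ freely chosen generators approximate
$\R(1)$ with order $1/2+3/(2d)$ for integrable data \cite{Mat96,Siegel}. This
exceeds $\rho_d(0)$ when $n\geq3$.

\section{Examples}
\subsection{Academic Example}
Consider the systems
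\[
\dot x_1=u,\qquad\dot x_2=a_2(t)x_1,\qquad\dot x_3=a_3(t)x_1,\qquad|u|\leq1,
\]
with measurable coefficients satisfying $|a_2|,|a_3|\leq1$. The kernel is
$\psi(t)=(1,\int_t^1a_2,\int_t^1a_3)\T$, so $E_N\leq CN^{-3/2}$ by Theorem
\ref{th:poly}(a). For $\alpha=1$, the functions $y$ in the proofs of Theorem
\ref{th:poly}(b) and Proposition \ref{pr:step}(b) are Lipschitz and vanish at $t=1$.
After division by a constant, they are realized in this family by
$(a_2,a_3)=-\dot y$, with $a_3=0$ when $y$ is scalar. Thus the worst-case error over
the family has exact order $N^{-3/2}$ for the best input space, and exact order
$N^{-1}$ for the best grid. In the first lower bound, the coefficients are
piecewise constant.

\subsection{Switched System}
The DC--DC converter in \cite[Section 5.2]{Serry} has the identity as input matrix,
an input segment parallel to $(1,0)\T$, and three switching times. One of its modes
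is
\[
A_0=\begin{pmatrix}-1/2&-1/6\\ 1/6&-1/6\end{pmatrix},
\]
of which $(1,0)\T$ is not an eigenvector. Theorem \ref{th:lti}(a) gives
$E_N\geq cN^{-2}$.

The kernel is Lipschitz and piecewise smooth. In the proof of Proposition
\ref{pr:step}(a), the interpolation errors and the second differences in
\eqref{eq:parts} are therefore $O(N^{-2})$, apart from a bounded number that are
$O(N^{-1})$. Hence $e(S_N)\leq CN^{-2}$. For the final reachable set of this
system, the method of \cite{Serry} has exact order two, and no choice of input
spaces improves that order.

\end{document}
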